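# Will an arbitrarily large time-varying network be stable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field theory predicts that a densely connected random system whose interactions fluctuate with correlation time $\tau$ is stable up to a complexity $R_c(\tau)$ above May's bound. Real networks are sparse and structured, and with frozen Gaussian interactions a large enough network of fixed degree with reciprocal links is unstable at every complexity. We prove that temporal variability removes this dependence on size. We consider linear dynamics with unit self-regulation and independent, centered Ornstein-Uhlenbeck interactions on any strongly connected network. The almost-sure and mean-square growth rates both follow the mean-field formula, with $R^2$ the Perron root of the matrix of variances, up to an error that does not depend on the number of nodes. For $R$ in a fixed compact range and $\tau$ bounded below, the error is small when $d\gg\tau\log^8\Delta$, where $d$ is an effective degree and $\Delta$ is the largest degree. Thus, at fixed $\tau$, all regular networks of large degree have asymptotically the same stability threshold, whatever their size or architecture. For mean-square stability the condition $d\gg\tau$ suffices, and it cannot be weakened.

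## I. Introduction

May showed that a large system with fixed random interactions loses stability when a single parameter, its complexity $R$, exceeds one [1]. Much later work asks how network structure changes this conclusion [2]. For dense networks with independent interactions, $R^2$ becomes the Perron root of the matrix of variances [3,4]. Comparable upper bounds hold as long as degrees are large compared with the logarithm of the system size [5]. Beyond that point the picture breaks down. A large sparse network contains rare groups of strongly interacting species, and these can destabilize it however weak the typical interaction is [6,7].

Ferraro, Grilletta, Maritan, Suweis and Azaele recently let May's interactions fluctuate in time [8], building on [9,10]. Using dynamical mean-field theory (DMFT), they found a threshold $R_c(\tau)>1$ determined by a Bessel function. A similar shift occurs in non-linear networks [11]. How this effect combines with network structure, and with sparsity in particular, is left open in [8,10].

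There is also a question of limits. DMFT sends the size to infinity at fixed time, whereas stability concerns a given network at long times. Recent calculations of Lyapunov spectra likewise assume that these limits commute [12]. For frozen sparse networks they do not.

In this work we answer both questions for networks of large effective degree. We bound the true long-time growth rate from above and below, uniformly in the size of the network, and both bounds converge to the prediction of [8]. The architecture enters only through the Perron root. The instantaneous Jacobian of a stable network may meanwhile have eigenvalues with arbitrarily large real part.

The closest earlier results on growth rates concern other regimes. Cohen and Newman solved products of independent dense Gaussian matrices [13]. Cook and Derrida studied products of independent sparse matrices through an analogy with directed polymers [14]. Guionnet and Mazza obtained a Bessel-function growth rate for correlated symmetric matrices in infinite dimension [15]. We know of no earlier two-sided bound for time-correlated interactions that is uniform over networks.

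## II. Setup

Perturbations of $N$ species evolve according to

$$\dot x(t)=[-I+W(t)]\,x(t),\qquad W_{ij}(t)=\sqrt{S_{ij}}\,z_{ij}(t). \tag{1}$$

The $z_{ij}$ are independent stationary Gaussian processes with zero mean and correlation $Q(t)=e^{-|t|/\tau}$. We omit the additive forcing of [8], which does not enter the growth rates.

If $S_{ij}>0$ there is a link from $j$ to $i$. Self-links are allowed. We assume that the network is strongly connected, and we let $\Delta\ge2$ bound the number of species linked, in either direction, to any one species.

The *complexity* $R$ is the square root of the Perron root of $S$. If $u>0$ is the left Perron vector, the numbers

$$P_{ij}=\frac{u_iS_{ij}}{R^2u_j}$$

sum to one over $i$. They describe how the influence of species $j$ is shared among its links. The *effective degree* is $d=\lfloor 1/\max_{ij}P_{ij}\rfloor$, so that $1\le d\le\Delta$.

If every species acts on exactly $d$ others with variance $\sigma^2$, the effective degree is $d$ and $R=\sigma\sqrt d$, which is May's parameter. More generally, if $S_{ij}\le\sigma^2$ and $u$ changes by at most a factor $K$ across a link, then $d\ge\lfloor R^2/K\sigma^2\rfloor$.

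Let $U(t,s)$ be the propagator of $\dot x=W(t)x$. At fixed $N$, define

$$\lambda=\lim_{t\to\infty}\frac1t\log\|U(t,0)\|,\qquad \lambda_2=\limsup_{t\to\infty}\frac1{2t}\log\mathbb E\|U(t,0)\|^2 .$$

The first limit exists almost surely and in mean, and is not random [16]. Jensen's inequality gives $\lambda\le\lambda_2$. Also $\lambda\ge0$, because $\log\det U=\int\operatorname{tr}W$ has mean zero.

System (1) is almost surely stable if $\lambda<1$ and unstable if $\lambda>1$. In the same way $\lambda_2$ decides mean-square stability, the counterpart of the finite-variance criterion of [8].

## III. Stability criterion

Let $2\Lambda(R,\tau)$ be the largest eigenvalue of the operator

$$(H\varphi)_n=R(\varphi_{n+1}+\varphi_{n-1})-\frac{|n|}{\tau}\varphi_n,\qquad n\in\mathbb Z . \tag{2}$$

As shown in Appendix A, $\Lambda$ increases strictly with $R$. It equals one at the threshold $R_c(\tau)$ of [8], the smallest positive solution of

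$$J'_{2\tau}(2\tau R)=0 .$$

**Theorem 1.** *Consider (1) on any finite strongly connected network.*

*(i) For every $\tau>0$,*
$$\Lambda\le\lambda_2\le 2R+2R^2\tau/d .$$

*(ii) If $\tau\le d$ and $\theta=\lceil\tau\rceil/d$, then*
$$\lambda\le\lambda_2\le\Lambda+2R\,\theta^{1/4}+2R^2\theta^{1/2}.$$

*(iii) If moreover $1/\kappa\le R\le\kappa$ and $\tau\ge1/\kappa$ for some $\kappa\ge1$, then*
$$\lambda\ge\Lambda-C_\kappa\,\theta^{1/8}\log\Delta ,$$
*where $C_\kappa$ depends only on $\kappa$.*

None of these bounds contains $N$. By (i), no architecture is mean-square stable beyond $R_c(\tau)$. Also by (i), every network is stable below a complexity that depends only on $\tau/d$. Parts (ii) and (iii) locate the transition, and immediately give the following.

**Corollary.** *Fix $\tau>0$ and a positive $R\neq R_c(\tau)$. There is a $d_0$ with the following property. Take any strongly connected network, of any size, in which all in-degrees and out-degrees equal $d\ge d_0$ and every link has variance $R^2/d$. It is stable if $R<R_c(\tau)$ and unstable if $R>R_c(\tau)$, both almost surely and in mean square.*

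The proof is in the Supplemental Material. It has two parts.

For the upper bound we expand moments in Wick diagrams. DMFT keeps only the ladder diagrams. We contract all ladders inside a general diagram, in the spirit of the reductions in [17]. We then compare what remains with a small fully connected system, adapting an idea of Bandeira and van Handel [18].

The lower bound is harder. Interactions have both signs, so different paths can cancel, and the moments could be dominated by rare histories. We show that the solution is unlikely to be much smaller than its derivatives with respect to the noise. This extends to entire functions a rotation argument that Kane used for polynomials [19]. Differentiating along chosen links forces a perturbation to follow a chosen route, and contributions from different routes then add in squares. This lets us join two intervals of length $T$ at a cost $T^{3/4}$, whatever the size of the network.

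## IV. Frozen and slowly varying networks

Both temporal variability and a restriction on its timescale are needed in Theorem 1. To see this, take a connected $d$-regular undirected graph, with independent interactions of variance $\sigma^2=R^2/d$ in the two directions of each edge.

**Proposition 2.** *(a) Fix $d$ and $R>0$. Along any sequence of such graphs with $N\to\infty$, the largest real part $\alpha$ of an eigenvalue of $W(0)$ tends to infinity in probability.*

*(b) On every such graph, $\lambda_2\ge R^2\tau/2d$.*

Part (a) is the instability described in [6,7]. We include a short proof.

*Proof.* (a) Let $m(t)=N^{-1}\operatorname{tr}e^{tW(0)}$, so that $|m(t)|\le e^{\alpha t}$. Expand $m(t)$ in closed walks, each of which has non-negative mean. Walks that go back and forth on one edge give

$$\mathbb E\,m(t)\ge g(t)=\sum_{k\ge0}\frac{(\sigma t)^{4k}\,[(2k-1)!!]^2}{(4k)!},$$

and $g$ is not bounded by any exponential. The variable $N^{-1}\operatorname{tr}W(0)^k$ has $L^2$ norm at most $(d\sigma\sqrt{2k})^k$, and it has variance $O(1/N)$ for fixed $k$. Hence $\operatorname{Var}m(t)\to0$. For each fixed $t$ we get $\alpha\ge t^{-1}\log[g(t)/2]$ with probability tending to one.

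(b) Choose an edge $\{i,j\}$ and add a constant $a>0$ to $W_{ij}$ and $W_{ji}$ on $[0,T]$. All terms in the expansion of the shifted mean of $U(T,0)_{ii}$ are non-negative, so this mean is at least $\cosh aT$. The Cameron-Martin density of the shift has $L^2$ norm $\exp[(a/\sigma)^2(1+T/2\tau)]$. By Cauchy-Schwarz, $\lambda_2\ge a-a^2/(2\sigma^2\tau)$. Take $a=\sigma^2\tau$. ∎

These networks therefore have three regimes.

- For fixed $\tau$ and large $d$, the threshold is close to $R_c(\tau)$ at every size.
- For $\tau\ge d$, the system is mean-square stable if $R\le\frac13\sqrt{d/\tau}$ and mean-square unstable if $R>\sqrt{2d/\tau}$, again at every size.
- With frozen interactions, the threshold tends to zero as $N\to\infty$.

## V. Discussion

In a dense system, temporal variability moves the stability threshold from $1$ to $R_c(\tau)$. In a very large reciprocal network of large fixed degree, it moves the threshold from zero to nearly $R_c(\tau)$. The reason is visible in Proposition 2(b). Holding an interaction at order one has a probability cost of order $d/\tau$ per unit time. When $\tau\ll d$, rare unstable groups dissolve before they can take over.

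The theorem assumes independent centered Gaussian interactions and identical self-regulation. It does not locate the threshold when the effective degree is small, as happens near dominant hubs. Some such restriction is necessary: a single species with a self-link has $\lambda=0$ for every $R$. We have not optimized the exponents $1/4$ and $1/8$, and we have not determined the almost-sure rate when $\tau$ is comparable to $d$ or larger.

---

# Supplemental Material

The change of variables $x_i\to\sqrt{u_i}\,x_i$ preserves $\lambda$ and $\lambda_2$ and replaces $S$ by $R^2P$. We therefore assume throughout that

$$\sum_iS_{ij}=R^2,\qquad S_{ij}\le R^2/d. \tag{3}$$

We fix a species $o$, write $x(t)=U(t,0)e_o$, and denote the Euclidean norm by $|\cdot|$.

We use four published facts about a standard Gaussian vector $g$. The inequalities for functions of $g$ do not depend on its dimension, so they extend to Gaussian paths by approximation.

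**(F1)** If $X(g)$ is $L$-Lipschitz, then $\mathbb Ee^{s(X-\mathbb EX)}\le e^{s^2L^2/2}$. An $n\times n$ standard Gaussian matrix has mean norm at most $2\sqrt n$ [20].

**(F2)** A non-zero vector-valued polynomial $p$ of degree at most $k\ge1$ satisfies $\mathbb P(|p(g)|\le\epsilon\|p\|_2)\le Ck\epsilon^{1/k}$, with $C$ absolute [21]. Integrating gives
$$\mathbb E\log|p|\ge\log\|p\|_2-k\log(C_0k),$$
with $C_0\ge1$ absolute.

**(F3)** Let $f\ge0$, let $g'$ be an independent copy of $g$, and put $f_\omega(g)=\mathbb E'f(g\cos\omega+g'\sin\omega)$. If $0<q<1$ and $\cos^2\omega\le(1-q)/(1+q)$, then $\mathbb Ef_\omega^{-q}\cdot\mathbb Ef^q\le1$. This is reverse hypercontractivity [22].

**(F4)** Running the Ornstein-Uhlenbeck process for a time $t$ multiplies relative entropy with respect to its stationary law by at most $e^{-2t/\tau}$ [23].

## Appendix A: The ladder sum

Define

$$L(T)=\sum_{k\ge0}R^{2k}\int_{0<t_1<\dots<t_k<T}\ \int_{0<s_1<\dots<s_k<T}\ \prod_{l}Q(t_l-s_l).$$

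If $n(t)=\#\{l:t_l\le t\}-\#\{l:s_l\le t\}$, then $\sum_l|t_l-s_l|=\int_0^T|n(t)|\,dt$. Hence $L(T)$ is the expansion of $(e^{TH})_{00}$ in powers of $R$.

The operator $H$ is self-adjoint, has compact resolvent, and is bounded above by $2R$. Its normalized top eigenvector $\varphi$ is positive and even. By the variational principle, $\Lambda$ is positive, strictly increasing and 1-Lipschitz in $R$, and non-decreasing in $\tau$.

The second difference of $\varphi$ has the sign of $2\Lambda-2R+|n|/\tau$. So $\varphi$ is concave near $0$ and convex further out, and since it decays, it is maximal at $0$. Moreover $\sum|n|\varphi_n^2\le2R\tau$, so half of its mass lies in $|n|\le4R\tau$. It follows that $\varphi_0^2\ge1/(2+16R\tau)$, and

$$\frac{e^{2\Lambda T}}{2+16R\tau}\le L(T)\le e^{2\Lambda T}. \tag{4}$$

At $R=R_c(\tau)$, the Bessel recurrences show that $J_{2\tau+|n|}(2\tau R)$ is an eigenvector of $H$ with eigenvalue $2$. The equation at $n=0$ is exactly $J'_{2\tau}(2\tau R)=0$. This vector is positive, because the first zero of $J'_\nu$ precedes that of $J_\nu$, which increases with $\nu$ [24]. It is therefore the top eigenvector, and $\Lambda(R_c,\tau)=1$.

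## Appendix B: Moments, and proof of parts (i) and (ii)

**Lemma 1.** *For every integer $p\ge1$ and every $T\ge0$,*

$$\mathbb E|x(T)|^2\ge L(T),\qquad \mathbb E|x(T)|^{2p}\le e^{2pT(2R+2pR^2\tau/d)}. \tag{5}$$

*If $\tau\le d$, then also*

$$\mathbb E|x(T)|^{2p}\le d^{p/2}\exp\!\big[2pT\big(\Lambda+2R\theta^{1/4}+2pR^2\theta^{1/2}\big)\big]. \tag{6}$$

Since $\max_o|Ue_o|^2\le\|U\|^2\le\sum_o|Ue_o|^2$, the case $p=1$ proves parts (i) and (ii) of Theorem 1.

*Proof.* **Diagrams.** The Dyson series expresses $|x(T)|^{2p}$ as a sum over $2p$ walks from $o$ with time-ordered steps. The walks are grouped into $p$ couples, each with a common endpoint. Wick's theorem pairs the steps. Two paired steps use the same link $e$ and contribute $S_eQ(t-t')$. The series converges absolutely and all its terms are non-negative. In particular, these moments increase with each entry of $S$.

To a pairing with $k$ pairs we associate a directed graph with $k$ edges. Start from $2p$ abstract paths. Glue their initial points into a root, glue the endpoints of each couple, and glue paired steps tail to tail and head to head. If the graph has $v$ vertices, put $\chi=k-v+1\ge0$.

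The sum over walks is a sum over labelings of the vertices by species, with the root labeled $o$. Choose a spanning tree directed away from the root. Bound each of the other $\chi$ edges by $R^2/d$, and sum over the labels from the leaves inward using (3). This gives

$$\sum_{\text{labelings}}\ \prod_eS_e\le R^{2k}d^{-\chi}. \tag{7}$$

Equality holds if $\chi=0$. For $p=1$, the pairings that match the $l$-th steps of the two walks therefore sum to $L(T)$. This is the first bound in (5).

**The fully connected system.** Let $\mathcal M(n,r)$ be the $2p$-th moment for $n$ species with all $n^2$ variances equal to $r^2/n$. In that system the left side of (7) equals $r^{2k}n^{-\chi}$. Also $\log|x(T)|\le\int_0^T\|W\|\,dt$, and this integral has mean at most $2rT$. Since $\int Q=2\tau$, its Lipschitz constant as a function of the underlying standard Gaussian is at most $r\sqrt{2\tau T/n}$. By (F1),

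$$\mathcal M(n,r)\le e^{2pT(2r+2pr^2\tau/n)}. \tag{8}$$

By (7), $\mathbb E|x(T)|^{2p}\le\mathcal M(d,R)$. This is the second bound in (5).

**Contraction of ladders.** A vertex other than the root and the endpoints has equal in-degree and out-degree. Call it *plain* if both equal one.

Cut the paths at all visits to non-plain vertices. Each resulting segment is paired, step by step, with another segment of the same length. Keeping only the first step of each segment gives a new pairing, the *skeleton*. It has the same $\chi$ and no plain vertices. The original pairing is determined by its skeleton and the lengths of its segments.

In a skeleton with $k$ edges and $v$ vertices, every non-root vertex has in-degree at least two, except for at most $p$ endpoints, which have in-degree at least one. Hence $k\ge2(v-1)-p$, that is,

$$\chi\ge(k-p)/2. \tag{9}$$

Fix a skeleton and the times of its steps. The remaining steps of a segment lie in the interval between its first step and the next skeleton step of the same path, or time $T$ if there is none. These intervals have total length at most $2pT$.

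Write $Q(t-s)=\langle\eta_t,\eta_s\rangle$ in a Hilbert space, and let $f_m(I)$ be the time-ordered integral of $\eta_{t_1}\otimes\dots\otimes\eta_{t_m}$ over $I$. Consider two paired segments with intervals $I$ and $I'$. Summing over their common length, and using Cauchy-Schwarz and (4), gives

$$\sum_{m\ge0}R^{2m}\langle f_m(I),f_m(I')\rangle\le\sqrt{L(|I|)L(|I'|)}\le e^{\Lambda(|I|+|I'|)}.$$

Therefore

$$\mathbb E|x(T)|^{2p}\le e^{2p\Lambda T}\sum_{\text{skeletons}}R^{2k}d^{-\chi}\int\prod Q .$$

For any integer $1\le n\le d$, inequality (9) gives $d^{-\chi}\le n^{-\chi}(n/d)^{(k-p)/2}$. Extending the sum from skeletons to all pairings, we obtain

$$\mathbb E|x(T)|^{2p}\le e^{2p\Lambda T}\,d^{p/2}\,\mathcal M\big(n,R(n/d)^{1/4}\big).$$

Taking $n=\lceil\tau\rceil$ and using (8) proves (6). ∎

## Appendix C: Comparing the solution with its derivatives

From now on we assume the hypotheses of part (iii). The letter $C$ denotes constants that depend only on $\kappa$.

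Let $W'$ be an independent copy of $W$. For $\omega\in\mathbb C$, let $F(\omega)$ be the vector $x(T)$ computed with interactions $W\cos\omega+W'\sin\omega$. This is an entire function of $\omega$ with no zeros. Write

$$F(\omega)=\sum_{k\ge0}c_k\omega^k,\qquad F^*(y)=\max_{|\omega|\le y}|F(\omega)| .$$

Given $W$, the coefficient $c_k$ is a polynomial of degree at most $k$ in $W'$. Its part of degree $k$ is $D^kx(T)[W',\dots,W']/k!$, where $D$ is the derivative with respect to the path $W$. Let $\|\cdot\|'$ be the $L^2$ norm over $W'$ alone, and define

$$\mathcal N_\epsilon=\max_{k\ge0}\,(\epsilon/k)^k\|c_k\|',$$

where the term $k=0$ is $|x(T)|$.

**Lemma 2.** *For $0<r<1/3$, $y>0$ and $\epsilon=r^2y/C_0$,*

$$\mathbb E\log\mathcal N_\epsilon\le(1-3r)\,\mathbb E\log|x(T)|+3r\,\mathbb E\log F^*(y). \tag{10}$$

*Moreover, if $T\ge\Delta$ and $\theta^{1/16}\le y\le1$, then*

$$\mathbb E\,F^*(y)^2\le e^{2\Lambda T+Cy^2T}. \tag{11}$$

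*Proof.* The function $\psi(\omega)=\mathbb E\log|F(\omega)|$ is finite, continuous and subharmonic. A real translation of $\omega$ rotates the pair $(W,W')$ and preserves its law. So $\psi$ depends only on $\operatorname{Im}\omega$, and is convex in it.

Put $b=\mathbb E\log F^*(y)$. Since $\psi(\pm iy)\le b$, convexity gives

$$b-\psi(\omega)\ge(1-r)\,[b-\psi(0)]\qquad\text{for }|\omega|\le ry .$$

The function $\log F^*(y)-\log|F|$ is non-negative and superharmonic on $|\omega|\le y$. By the Poisson formula, its minimum on $|\omega|\le r^2y$ is at least $(1-r)/(1+r)$ times its average on $|\omega|=ry$. Taking expectations,

$$b-\mathbb E\log F^*(r^2y)\ge\frac{(1-r)^2}{1+r}[b-\psi(0)]\ge(1-3r)[b-\psi(0)] .$$

Cauchy's estimate gives $F^*(r^2y)\ge(r^2y)^k|c_k|$ for every $k$. Choose $k=k(W)$ attaining $\mathcal N_\epsilon$, and apply (F2) to $c_k$ conditionally on $W$. This yields $\mathbb E\log F^*(r^2y)\ge\mathbb E\log\mathcal N_\epsilon$, which proves (10).

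In the Wick expansion of $\mathbb E|F(\omega)|^2$, each pair acquires a factor $1$ or $\cosh(2\operatorname{Im}\omega)$. For $|\omega|=2y$ this moment is thus at most that of the real model with $S$ multiplied by $\cosh4y$. The complexity of that model is at most $R+Cy^2$. By subharmonicity, $F^*(y)^2$ is at most three times the average of $|F|^2$ on $|\omega|=2y$. Now (11) follows from (6), the Lipschitz property of $\Lambda$, and the inequality

$$1+\log d\le C\theta^{1/4}T, \tag{12}$$

which holds because $\theta\ge1/d$ and $T\ge d$. ∎

## Appendix D: Growth over a finite time

Define

$$a(T)=\min_o\mathbb E\log|U(T,0)e_o| .$$

**Lemma 3.** *For $T\ge\Delta$, we have $a(T)\ge\Lambda T-C\theta^{1/8}T\log T$.*

*Proof.* Put $y=\theta^{1/16}$. Define $q$ by $\cos^2(y/2)=(1-q)/(1+q)$, so that $q$ is of order $y^2$. Let

$$f=e^{-2\Lambda T}|x(T)|^2,\qquad Y=e^{-\Lambda T}\|F(y/2)\|',\qquad Y^*=e^{-\Lambda T}\|F^*(y)\|'\ge Y .$$

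By Lemma 1, (4) and (12), $\mathbb Ef\ge e^{-Cy^4T}$ and $\mathbb Ef^2\le e^{Cy^4T}$. Hölder's inequality gives

$$\mathbb Ef^q\ge(\mathbb Ef)^{2-q}(\mathbb Ef^2)^{q-1}\ge e^{-Cy^4T}.$$

Since $Y^2=f_{y/2}$, fact (F3) gives $\mathbb EY^{-2q}\le e^{Cy^4T}$. By (11) and Jensen's inequality, $\mathbb E(Y^*)^{2q}\le e^{Cy^4T}$ as well. Markov's inequality then shows that $\log_+(1/Y)$ and $\log_+Y^*$ both have $L^2$ norm at most $Cy^2T$.

Let $K=\lceil\log_2(2Y^*/Y)\rceil$, so that $\|K\|_2\le Cy^2T$. We have

$$e^{\Lambda T}Y\le\sum_k(y/2)^k\|c_k\|',\qquad \|c_k\|'\le y^{-k}e^{\Lambda T}Y^* .$$

The terms with $k>K$ contribute at most $e^{\Lambda T}Y/2$. Hence some $k\le K$ satisfies $(y/2)^k\|c_k\|'\ge e^{\Lambda T}Y/(2K+2)$. With $\epsilon=y/16C_0$, it follows that

$$\mathbb E\log\mathcal N_\epsilon\ge\Lambda T+\mathbb E\log Y-C\,\mathbb E[K\log2K]\ge\Lambda T-Cy^2T\log T .$$

Insert this in (10) with $r=1/4$, and bound $\mathbb E\log F^*(y)$ by (11). ∎

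## Appendix E: Joining two time intervals

The factor $\log T$ prevents us from letting $T\to\infty$ in Lemma 3. The next lemma removes this obstacle.

**Lemma 4.** *There is a constant $C_1$, depending only on $\kappa$, such that if $T\ge\Delta^{C_1}$ and $a(T)\ge T^{3/4}$, then*

$$a(2T+T^{1/100})\ge2a(T)-T^{3/4}.$$

*Proof.* Put $B=T^{1/100}$ and $T'=2T+B$. By the choice of $C_1$, we may assume that $B\ge\Delta^2\ge\tau^2$ and that $B$ exceeds any given constant. Write

$$x_j=x_j(T),\qquad V=U(T',T+B),\qquad w_i=|Ve_i| .$$

We apply Lemma 2 at time $T'$, with $y=1$, $r=1/T$ and $\epsilon=1/(C_0T^2)$. Steps 1 to 4 bound $\mathcal N_\epsilon$ from below for each realization of $W$. Step 5 takes the average.

**Step 1: rough bounds.** Let $\operatorname{dist}$ be the graph distance with directions ignored, and let $\ell(i)=T+\operatorname{dist}(o,i)$. Let $\Xi$ be the smallest number $\ge B$ such that

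$$\kappa\sum_{e\ni i}|z_e(t)|\le\Xi\sqrt{\ell(i)}\qquad\text{for all }i\text{ and all }t\in[0,T'],$$

where the sum runs over the links at $i$.

Suppose $\Xi>s\ge B$. Then for some $m$, one of the at most $2\Delta^{m+1}$ links at species at distance $m$ from $o$ has $\sup_t|z_e|>\sqrt{s(T+m)}/2\kappa$. This supremum has mean $O(\sqrt{\log T})$. By (F1) and a union bound,

$$\mathbb P(\Xi>s)\le e^{-s}\qquad(s\ge B). \tag{13}$$

Consider the term of order $q$ in the Dyson series over an interval of length $h$. The sum of the absolute weights of all walks that start at $i$, or of all those that end at $i$, is at most

$$\frac{(h\Xi)^q}{q!}\prod_{l=0}^{q-1}\sqrt{\ell(i)+l}\ \le\ \big(h\Xi\sqrt{\ell(i)}\big)^q. \tag{14}$$

This holds whether the weights are built from $W$ or from $z$, since $\sqrt{S_e}\le\kappa$.

Sum the left side of (14) over $q$ with $h=T$, using $(\ell+q)^{q/2}\le(2\ell)^{q/2}+(2q)^{q/2}$. This bounds the norm of the $i$-th column of $V$, and likewise of the $i$-th row of $V^{-1}$. Their scalar product is one, so

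$$|\log w_i|\le CT^2\Xi^2\sqrt{\ell(i)} . \tag{15}$$

Finally, put $\bar x_j=\max_i\Delta^{-\operatorname{dist}(i,j)}|x_i|$. Since $\sum_m\Delta^m\Delta^{-2m}\le2$,

$$\sum_j\bar x_j^2\le2|x(T)|^2. \tag{16}$$

**Step 2: a route from each species.** Fix $j$ with $x_j\ne0$, and set

$$Z=\Xi\,\ell(j),\qquad n=\big\lceil\Xi^6\sqrt{\ell(j)}\,\big\rceil,\qquad \beta=Z^{30}.$$

By (3), every species has an outgoing link of variance at least $R^2/\Delta$. Fix one such link for each species, independently of the noise. Follow these links for $n$ steps from $j$, and call the endpoint $j'$.

Continue from $j'$ along a directed walk, possibly empty, that maximizes

$$w_{\text{end}}\prod_e\big(\sqrt{S_e}/\beta\big).$$

A maximizer exists because the network is finite and $\sqrt{S_e}<\beta$. Let $m$ be its length and $v$ its endpoint. Comparison with the empty walk gives

$$w_v\prod_e\sqrt{S_e}\ge\beta^mw_{j'} . \tag{17}$$

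Maximality also shows that every walk of $q$ steps from $v$ to a species $i$ satisfies

$$w_i\prod_e\sqrt{S_e}\le\beta^qw_v. \tag{18}$$

From (15) and (17), $m\le CT^2\Xi^2\sqrt{\ell(j)+n+m}$, and hence $m\le Z^6$. The whole route $j=v_0,v_1,\dots,v_k=v$ therefore has $k=n+m\le Z^7$ steps, and $\Xi\sqrt{\ell(v_l)}\le Z^5$ along it. Let $S_l$ be the variance of its $l$-th link.

Assign to the steps successive non-overlapping time windows $I_1,\dots,I_k$ in $[T,T+B]$, as follows.

- Their widths are $Z^{-8}$, except that $|I_1|=Z^{-8}|x_j|/\bar x_j$ and $|I_k|=Z^{-8}/\beta$.
- The windows $I_n,\dots,I_k$ are contiguous and end at $T+B$.
- The left endpoints of $I_1,\dots,I_n$ are equally spaced, starting at $T$.

In particular, $I_1$ ends before $T+1/k$, and all other windows begin after that time.

**Step 3: the derivative along the route.** The Cameron-Martin norm of each $z_e$ is given by

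$$\|b\|^2=\int\Big(\frac\tau2\,\dot b^2+\frac{b^2}{2\tau}\Big)dt .$$

Let $b_l\ge0$ be the symmetric tent function on $I_l$ with unit norm. These functions are orthonormal, and $\int b_l\ge|I_l|^{3/2}/\sqrt{12\tau}\ge|I_l|^2$.

For each $l$, perturb the noise on the $l$-th link of the route in the direction $b_l$. Let $G_j$ be the mixed derivative of $x(T')$ in these $k$ directions. Because the windows are ordered, Duhamel's formula gives

$$G_j=\int x_j(s_1)\ \prod_{l=1}^{k-1}U(s_{l+1},s_l)_{v_lv_l}\ \ U(T',s_k)e_v\ \prod_{l=1}^k\sqrt{S_l}\,b_l(s_l)\,ds_l .$$

There is no cancellation in this integral, for three reasons.

- By (14) and the definition of $\bar x_j$,
$$|x_j(s_1)-x_j|\le\bar x_j\sum_{q\ge1}(|I_1|Z^5\Delta)^q\le|x_j|/2 .$$

- Every diagonal entry in the product is at least $1/2$. For $l<n$ we have $s_{l+1}-s_l\le2B/n$ and $\ell(v_l)\le3\Xi^6\ell(j)$, so the base of the power in (14) is at most $4/\Xi$. For $l\ge n$ it is at most $2Z^{-3}$.

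- By (14) and (18),
$$|U(T',s_k)e_v-Ve_v|\le w_v\sum_{q\ge1}(|I_k|Z^5\beta)^q\le w_v/2 .$$

Projecting on $Ve_v$, we conclude that

$$|G_j|\ge2^{-k-1}\,|x_j|\,w_v\prod_l\sqrt{S_l}\,|I_l|^2 .$$

Now use (17), the bound $\sqrt{S_l}\ge1/Z$ for $l\le n$, and the bound $\epsilon/k\ge Z^{-10}$. Each step loses at most a factor $Z^{30}$. On the last $m$ steps this loss is repaid by the factor $\beta^m$ in (17). Thus

$$(\epsilon/2k)^k\,|G_j|\ge Z^{-30(n+2)}\,(x_j/\bar x_j)^2\,|x_j|\,w_{j'} . \tag{19}$$

**Step 4: adding the routes.** Let $\xi_1,\dots,\xi_k$ be the Gaussian coordinates of the noise of $W'$ in the $k$ directions of Step 3, and let $\Pi_j=\xi_1\cdots\xi_k$. Given $W$, this product has unit $L^2$ norm. Gaussian integration by parts gives $\mathbb E'[c_k\Pi_j]=G_j$.

Suppose that the routes from $j$ and from $i\ne j$ have the same length $k$. The first direction for $j$ is orthogonal to the first direction for $i$, which uses a different link. It is also orthogonal to the other directions for $i$, which are supported after $T+1/k$. Hence $\Pi_j$ and $\Pi_i$ are orthogonal.

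By Bessel's inequality, $(\|c_k\|')^2$ is at least the sum of $|G_j|^2$ over the routes of length $k$. Since $\sum_{k\ge1}4^{-k}<1$,

$$\mathcal N_\epsilon^2\ge\sum_{j:\,x_j\ne0}\big(\epsilon/2k(j)\big)^{2k(j)}|G_j|^2 .$$

Insert (19), and apply Jensen's inequality with the weights $p_j=x_j^2/|x(T)|^2$. By (16) and Jensen's inequality again, $\sum_jp_j\log(\bar x_j^2/x_j^2)\le\log2$. We obtain

$$\log\mathcal N_\epsilon\ge\log|x(T)|+\sum_jp_j\big[\log w_{j'}-30(n+2)\log Z\big]-\log2, \tag{20}$$

where $n$ and $Z$ depend on $j$.

**Step 5: averaging.** Draw a species $J$ with probabilities $p_j$, using independent auxiliary randomness.

Conjugating the dynamics by the diagonal matrix with entries $e^{\operatorname{dist}(o,j)/2}$ multiplies each variance by at most $e$. By monotonicity in $S$ and (5),

$$\mathbb E\sum_je^{\operatorname{dist}(o,j)}x_j^2\le e^{CT}.$$

Jensen's inequality and $a(T)\ge0$ then give

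$$\mathbb E\operatorname{dist}(o,J)\le\mathbb E\log\sum_jp_je^{\operatorname{dist}(o,j)}\le CT-2a(T)\le CT. \tag{21}$$

We have $(n+2)\log Z\le C\,\Xi^7\ell(j)^{0.6}$. By (13), (21) and Hölder's inequality, the corresponding term of (20) has mean at most $CB^7T^{0.6}=CT^{0.67}$.

It remains to estimate $\mathbb E\log w_{J'}$. There are at most $\Delta^m$ species at distance $m$ from $o$, so by (21) the entropy of $J$ is at most $CT\log\Delta$. This also bounds the mutual information between $J$ and $W(T)$. By the Markov property and (F4), the mutual information between $J$ and the path of $W$ after time $T+B$ is at most $Ce^{-2B/\tau}T\log\Delta$.

Let $J''$ be defined like $J'$, but with $B$ in place of $\Xi$. It is a deterministic function of $J$, and by (13) it equals $J'$ except with probability at most $e^{-B}$. Recall that $B/\tau\ge\sqrt B$. By Pinsker's inequality, the total variation distance between the law of $(J',V)$ and the product of the laws of $J''$ and $V$ decays faster than any power of $T$.

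Under both laws, the logarithm of the norm of the selected column of $V$ has $L^{3/2}$ norm at most a fixed power of $T$. This follows from (13), (15), (21) and Hölder's inequality. Under the product law its mean is at least $a(T)$, because $V$ is distributed as $U(T,0)$. Hence

$$\mathbb E\log w_{J'}\ge a(T)-1 .$$

Averaging (20) now gives $\mathbb E\log\mathcal N_\epsilon\ge2a(T)-CT^{0.67}$. On the other hand, (10) and (11) give

$$\mathbb E\log\mathcal N_\epsilon\le(1-3/T)\,\mathbb E\log|x(T')|+C .$$

Since $2a(T)-T^{3/4}>0$, we conclude that $\mathbb E\log|x(T')|\ge2a(T)-T^{3/4}$ for every $o$. ∎

## Appendix F: Proof of part (iii)

Note that $\Lambda\ge\Lambda(1/\kappa,1/\kappa)>0$. Put $T_0=\Delta^{C_2}$, where $C_2\ge C_1$ is a large constant, and $T_{n+1}=2T_n+T_n^{1/100}$. Lemma 3 gives

$$a(T_0)/T_0\ge\Lambda-\delta,\qquad \delta=C\theta^{1/8}\log\Delta .$$

If $\delta>\Lambda/2$, then $\lambda\ge0>\Lambda-2\delta$, and we are done.

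Otherwise we iterate Lemma 4. By (5), $a(T)\le CT$. So, as long as $a(T_n)\ge T_n^{3/4}$,

$$\frac{a(T_{n+1})}{T_{n+1}}\ge\frac{a(T_n)}{T_n}-CT_n^{-1/4}.$$

Since $T_{n+1}\ge2T_n$, these losses sum to at most $CT_0^{-1/4}$. For $C_2$ large this is less than both $\Lambda/4$ and $\theta$. By induction, $a(T_n)\ge\Lambda T_n/4\ge T_n^{3/4}$ for all $n$, so the iteration never stops. Finally,

$$\lambda=\lim_{n\to\infty}\frac{\mathbb E\log\|U(T_n,0)\|}{T_n}\ge\liminf_{n\to\infty}\frac{a(T_n)}{T_n}\ge\Lambda-\delta-\theta .$$

This completes the proof of Theorem 1. ∎
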